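# Limits on Covariate Balance from Inverting Nearest Neighbor Tests Under Multi-Valued Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunipace (2022) developed a multisample $k$-nearest neighbor (kNN) test of covariate balance and suggested inverting it to construct balanced samples. We bound the Wasserstein imbalance of the largest subsample that passes the test while keeping a fixed minimum share of each group. We assume at least three treatments, a covariate density bounded above and below on a cube of fixed dimension, and Lipschitz propensity scores bounded away from zero. We allow neighborhood sizes $k\le N^{1-\gamma}$, where $N$ is the sample size and $\gamma\in(0,1)$ is fixed.

For every such population with a nonconstant propensity score, the inverted test is inconsistent. Imposing the Wald or extremum test at any $L\le c\log N$ values of $k$ leaves imbalance at least $e^{-CL}$. Up to the constants, this is the best possible for $L\le c\sqrt{\log N}$. With two or more covariates, imposing the extremum test at every $k\le N^{1-\gamma}$ leaves imbalance $\exp\{-(\log N)^{1/2+o(1)}\}$, which decays more slowly than any power of $N$. A separate example shows that the test with $k=\lfloor0.1N\rfloor$ can miss a fixed difference in means entirely.

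## 1 Introduction

Observational comparisons are credible only when the treatment groups have similar covariates. Suppose that three drugs are prescribed for one condition, with older patients more likely to receive the first. An investigator may discard patients until the groups look alike, while trying to keep as many as possible. Cardinality matching (Zubizarreta et al., 2014) formalizes this by finding the largest subsample that meets a list of balance constraints. But which constraints should be on the list?

An omnibus test is an attractive answer. Extending work of Chen and Small (2020), Dunipace (2022) counts the edges of the kNN graph that stay within each treatment group. This test performed best on average among the graph-based tests in that study, and the paper ends by proposing to invert it, so that an optimizer produces a sample with a small test statistic.

The theory for independent samples is encouraging. Nearest neighbor tests are consistent for fixed $k$ (Henze, 1988) and for $k=o(N)$ (Kanekar, 2025; Athreya et al., 2026). Their detection thresholds in smooth parametric families are polynomial in $N$ (Bhattacharya, 2020; Kanekar, 2025). Kernel and energy statistics have been inverted successfully (Kallus, 2020; Huling and Mak, 2024). The closest precedent for graphs is Arbour et al. (2020), who assign treatments in an experiment by optimizing a spanning tree statistic and appeal to the consistency of the corresponding test.

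There are also known reasons for caution. Imai et al. (2008) observe that discarding units can improve a $p$-value simply by reducing power. Broderick et al. (2020) study the sensitivity of conclusions to dropping a few observations, and Xu et al. (2022) defeat two-sample tests by moving observations. Sävje (2022), Guo and Rothenhäusler (2023), and Jin (2026) analyze the bias left by pair matching. We know of no earlier bound, upper or lower, on the imbalance of a subsample selected to pass kNN tests.

We make three contributions, under the assumptions of Section 2. First, we show that for a fixed number of tests, the fraction of units that must be discarded is only quadratic in the strength of confounding. Second, we prove lower bounds on the imbalance left by inversion, and these hold at every confounded population in our class. Third, we prove upper bounds with the same form of dependence on the number of tests and nearly the same dependence on $N$.

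Section 2 gives the setting and Section 3 a motivating example. Section 4 states the results, Section 5 concludes, and the Appendix contains the proofs.

## 2 Setting

We observe independent copies $(X_i,Z_i)$, $i=1,\dots,N$, of covariates $X\in[0,1]^d$ and a treatment $Z\in\{1,\dots,G\}$, where $G\ge3$. Let $f$ be the density of $X$ and let $e_g(x)=\mathbb P(Z=g\mid X=x)$. The class $\mathcal P(B)$ consists of the populations for which $1/B\le f\le B$ and each $e_g$ is $B$-Lipschitz and at least $1/B$. We put

$$v=\sum_{g=1}^G\operatorname{Var}e_g(X)$$

and call the population *confounded* if $v>0$.

**Tests.** Consider a subsample $S$ with $n$ units, $n_g$ of them in group $g$. Let $\nu_j(i)$ be the $j$th Euclidean nearest neighbor of unit $i$ within $S$. Ties have probability zero. The counts of Dunipace (2022) and their centered versions are

$$C_g(k)=\sum_{i\in S}\sum_{j=1}^k\mathbb I(Z_i=Z_{\nu_j(i)}=g),\qquad D_g(k)=C_g(k)-k\frac{n_g(n_g-1)}{n-1}.$$

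Let $\Sigma(k)$ be the permutation covariance matrix of $D(k)=(D_1(k),\dots,D_G(k))^\top$, and set

$$U_g(k)=\frac{D_g(k)}{\sqrt{\Sigma_{gg}(k)}},\qquad T(k)=D(k)^\top\Sigma(k)^{-1}D(k).$$

Fix a level $\alpha\in(0,1/2)$. The subsample passes the *Wald test* at $k$ if $T(k)\le\chi^2_{G,1-\alpha}$. It passes the *extremum test* if $\max_gU_g(k)$ is at most its Gaussian critical value, which lies between the normal quantiles $z_{1-\alpha}>0$ and $z_{1-\alpha/G}$. A subsample whose statistic is undefined does not pass. Note that $U_g(k)^2\le T(k)$. A continuity correction would not affect our arguments.

**Inversion.** Fix $\gamma\in(0,1)$ and $\lambda\in(0,1/B)$, and put $K=\lfloor N^{1-\gamma}\rfloor$. Let $\mathcal K\subseteq\{1,\dots,K\}$ be a nonempty, nonrandom set, which may depend on $N$. Call $S$ *admissible* if $n_g\ge\lambda n$ for all $g$. The *inverted test* returns any largest admissible subsample $\hat S$ that passes the chosen test at every $k\in\mathcal K$.

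We measure imbalance by

$$\Delta(S)=\max_{g,g'}\ \sup_{\operatorname{Lip}(\varphi)\le1}\left\{\frac1{n_g}\sum_{i\in S:Z_i=g}\varphi(X_i)-\frac1{n_{g'}}\sum_{i\in S:Z_i=g'}\varphi(X_i)\right\}.$$

This is the largest Wasserstein-1 distance between two groups. It is also the worst bias of a difference in mean outcomes when treatment has no effect and the outcome regression is 1-Lipschitz.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,G,B,\gamma,\lambda,\alpha$. "With high probability" means with probability tending to one as $N\to\infty$.

## 3 Motivating example

Let $X$ be uniform on the unit square. For $0<t\le1/3$, assign three treatments with probabilities

$$e_1(x)=\tfrac13+t(x_1-\tfrac12),\qquad e_2(x)=\tfrac13-t(x_1-\tfrac12),\qquad e_3(x)=\tfrac13.$$

The means of the first covariate in groups 1 and 2 differ by $t/2$. Removing this difference requires discarding at least of order $tN$ units.

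The kNN test sees something smaller. The excess of $C_g(k)$ over its permutation mean is about $kN\operatorname{Var}e_g(X)$, and here $v=t^2/6$. Moreover, an excess in one region can be offset by a deficit in another. For $k=1$, we can thin a small corner of the square until it contains only isolated pairs of units from different groups. Each pair creates a deficit of constant order, which suggests that about $t^2N$ pairs would satisfy the test. An optimizer that values sample size would prefer this to removing the confounding.

The next section makes this argument rigorous and asks how much it helps to use several values of $k$.

## 4 Deletions, tests, and bounds

### 4.1 The cost of passing

We begin with three properties of the counts.

**Lemma 1.** *Let $S$ have $n>k+1$ units.*

*(i) For any $x$ and $h\ge0$, at most $Ck$ units at distance greater than $4h$ from $x$ have one of their $k$ nearest neighbors within distance $h$ of $x$. In particular, in-degrees in the kNN graph are at most $Ck$.*

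*(ii) Adding or deleting one unit changes $D_g(k)$ by at most $Ck$.*

*(iii) If the proportions $n_g/n$ are bounded away from zero and $k/n$ is sufficiently small, then $cnk\,\mathbf I\preceq\Sigma(k)\preceq Cnk^2\,\mathbf I$. The constants depend on the lower bound for the proportions.*

The proof is in Appendix A.1. For $k=o(N)$, one deletion is thus a small step relative to the acceptance region, so the statistics can be tuned finely. Write $\omega_N=\sqrt{\log N\log\log N}$.

**Theorem 1.** *Let $\tau=\gamma/\{4(d+1)\}$. There are constants $c,C$ such that the following hold with high probability, uniformly over $\mathcal P(B)$ and $\mathcal K$. In (a) and (b), assume $\Lambda(v+N^{-\tau})\le1/(4B)$.*

*(a) Let $|\mathcal K|=L$ and $\Lambda=e^{CL}$. Some subsample omits at most $\Lambda(v+N^{-\tau})N$ units and has $T(k)\le N^{-\gamma/2}$ for all $k\in\mathcal K$. It passes both tests at these sizes.*

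*(b) Let $d\ge2$ and $\Lambda=e^{C\omega_N}$. Some subsample omits at most $\Lambda(v+N^{-\tau})N$ units and has $U_g(k)\le0$ for all $g$ and all $k\le K$. It passes the extremum test at all these sizes.*

*(c) Every admissible subsample that passes either test at some $k\le K$ omits at least $(cv-CN^{-\tau})N$ units.*

The proof is in Appendix A.2. We thin one small cube into clusters whose within-group edges offset those elsewhere. A cluster that helps at one value of $k$ generally hurts at smaller values, so the corrections compound. In part (b), thin circular arcs hide most of this side effect over many scales.

### 4.2 The imbalance that remains

Our main result places no smallness condition on the confounding.

**Theorem 2.** *Fix any confounded population in $\mathcal P(B)$. There are constants $c,C$, depending also on this population, such that in each case below, with high probability, $\hat S$ exists, has at least $N/B$ units, and satisfies the stated bound.*

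*(a) For either test and any $\mathcal K\subseteq\{1,\dots,K\}$ with $|\mathcal K|=L\le c\log N$,*

$$\Delta(\hat S)\ge e^{-CL}.$$

*(b) For $d\ge2$, the extremum test, and any $\mathcal K\subseteq\{1,\dots,K\}$,*

$$\Delta(\hat S)\ge\exp\left(-C\sqrt{\log N\log\log N}\right).$$

The proof is in Appendix A.3. Starting from the largest balanced subpopulation, we restore a fraction $\delta$ of the discarded units. This gains of order $\delta N$ units, while hiding the resulting imbalance costs only of order $\Lambda\delta^2N$.

Taking $L=1$ shows that inverting a single test is inconsistent, whether $k$ is fixed or grows as fast as $N^{1-\gamma}$. Demanding a larger Wald $p$-value does not help. The subsample built for part (a) has $p$-values tending to one, and it obeys the same lower bound on $\Delta$.

The data themselves permit much better balance. Keeping equal numbers from each group in every cell of a grid of side about $N^{-1/(d+1)}$ can retain a constant fraction of the sample, and it gives $\Delta\le CN^{-1/(d+1)}$.

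### 4.3 The balance that can be guaranteed

Well-separated values of $k$ do force the imbalance down.

**Theorem 3.** *For $1\le L\le c\sqrt{\log N}$, there is a set of $L$ sizes in $\{1,\dots,K\}$, depending only on $N,L,d,\gamma$, with the following property. For any population in $\mathcal P(B)$, with high probability, every admissible subsample $S$ that has at least $N/B$ units and passes either test at these sizes satisfies*

$$\Delta(S)\le Ce^{-cL}.$$

The proof is in Appendix A.4. In this range of $L$, the exponential dependence in Theorem 2(a) is therefore correct. Taking $L=\lfloor c\sqrt{\log N}\rfloor$ and using Theorem 2(b) gives the following.

**Corollary 1.** *Let $d\ge2$, fix a confounded population in $\mathcal P(B)$, and invert the extremum test with $\mathcal K=\{1,\dots,K\}$. With high probability,*

$$\exp\left(-C\sqrt{\log N\log\log N}\right)\le\Delta(\hat S)\le\exp\left(-c\sqrt{\log N}\right).$$

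### 4.4 Motivating example, continued

In Section 3 we may take $B=6$. Fix $L$ and a sufficiently small $t$, and let $N\to\infty$. The subsample in Theorem 1(a) is then admissible, so $\hat S$ omits between $ct^2N$ and $e^{CL}t^2N$ units with high probability. Each group mean moves by at most $Ce^{CL}t^2$, whereas the initial difference is $t/2+o_P(1)$. The inverted test thus retains a fraction $1-O(t)$ of the original difference in means.

### 4.5 Neighborhoods proportional to the sample size

The simulations of Dunipace (2022) use $k=\lfloor0.1N\rfloor$, which is outside the range above. For this choice we give a counterexample, using a population outside $\mathcal P(B)$.

**Proposition 1.** *Let $d=1$ and $G=3$. With probability $0.91$, draw $X$ uniformly from $[-0.1,0]$ and $Z$ uniformly and independently. Otherwise draw $X$ uniformly from $[1,2]$ and set $Z=g$ on the $g$th third of that interval. The means of groups 1 and 3 differ by more than $0.13$ standard deviations of $X$. Nevertheless, the sample can be coupled with a randomized experiment so that, with high probability, $D(k)$ and $\Sigma(k)$ are identical in the two samples for all $\lfloor0.1N\rfloor\le k\le0.9N$.*

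The proof is in Appendix A.5. At these sizes, the inverted test returns the whole confounded sample asymptotically as often as it returns the whole randomized one.

## 5 Summary and remarks

**Findings.** A test can be consistent on independent samples and still fail as a constraint for selecting units. Under our assumptions, any fixed number of kNN tests with $k\le N^{1-\gamma}$ leaves nonvanishing imbalance at every confounded population. For $d\ge2$, even the whole family of these extremum tests does not give a polynomial rate. Deficits of within-group edges can cancel excesses, and maximizing the sample size exploits this. These theorems do not count against the test as a diagnostic for samples chosen without reference to it.

**Further research.** The exponents in Corollary 1 differ by a factor of $\sqrt{\log\log N}$. We have not determined the rate when all $k\le K$ are imposed for the Wald test, or when $d=1$. Our lower bounds also do not cover sets $\mathcal K$ that mix small sizes with sizes proportional to $N$. Finally, we show that near-minimizers of the Wald statistic can be imbalanced, but we make no claim about exact minimizers of either statistic.

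## Appendix A: Proofs

Throughout, $N$ is sufficiently large. The symbols $\zeta_0,\zeta_1,\dots$ denote constants that stay fixed once chosen.

### A.1 Proof of Lemma 1

Part (i) adapts the cone argument of Stone (1977). Take $x=0$ and cover $\mathbb R^d$ by $C$ cones such that any two vectors in one cone make an angle with cosine at least $3/4$. If $y,y'$ lie in one cone and $4h<|y'|\le|y|$, then $|y-y'|^2\le|y|^2-|y||y'|/2$. Hence

$$|y-y'|\le|y|-|y'|/4<|y|-h.$$

So $y'$ is closer to $y$ than is any point within $h$ of the origin. Among the units of a cone lying beyond distance $4h$, only the $k$ closest to the origin can therefore have such a point among their $k$ nearest neighbors. Taking $h=0$ bounds the in-degrees.

For (ii), deleting a unit removes its $k$ outgoing edges and redirects at most $Ck$ incoming ones. It changes $n_g(n_g-1)/(n-1)$ by $O(1)$.

For (iii), let $\pi_g=n_g/n$ and $\mathbf H=\operatorname{diag}(\pi)-\pi\pi^\top$. Let $J_0$ be the number of mutual neighbor pairs and $d_i$ the in-degree of unit $i$. Put

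$$V_1=kn+2J_0-\frac{2k^2n}{n-1},\qquad V_2=\sum_i(d_i-k)^2.$$

With $(n)_r$ denoting a falling factorial, Lemma 1 of Dunipace (2022) can be written as

$$\Sigma_{gg}=\frac{(n_g)_2(n-n_g)_2V_1+(n_g)_3(n-n_g)V_2}{(n)_4},\qquad \Sigma_{gg'}=\frac{(n_g)_2(n_{g'})_2}{(n)_4}(V_1-V_2)\quad(g\ne g').$$

We have $kn/2\le V_1\le2kn$ and, by (i), $V_2\le Cnk^2$. Therefore

$$\Sigma=V_1\,\mathbf H\circ\mathbf H+V_2\operatorname{diag}(\pi)\mathbf H\operatorname{diag}(\pi)+O(k^2),$$

where $\circ$ is the entrywise product. This gives the upper bound.

The second term is positive semidefinite, so the lower bound follows once $\mathbf H\circ\mathbf H\succeq c\mathbf I$. Now

$$x^\top(\mathbf H\circ\mathbf H)x=\|\mathbf H^{1/2}\operatorname{diag}(x)\mathbf H^{1/2}\|_F^2.$$

If this is zero, then $a^\top\operatorname{diag}(x)b=0$ whenever $a$ and $b$ each have coordinates summing to zero. Since $G\ge3$, we can let $a$ and $b$ contrast group $g$ with two different groups, which gives $x_g=0$. The matrix is thus positive definite, and compactness in $\pi$ makes the bound uniform. ∎

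### A.2 Proof of Theorem 1

The plan has two stages. We first show that deletions alone can create prescribed small clusters, and we compute their effect on the counts. We then choose the clusters for parts (a) and (b). Auxiliary randomization serves only to prove that a suitable subsample exists.

#### Templates

Define directions $u^{(1)},\dots,u^{(G)}\in\mathbb R^G$ by

$$u^{(g')}_g=\frac{\mathbb I(g=g')-1/G}{6B}.$$

A *template* consists of:

- $J$ disjoint balls of radius $\rho$, called *sites*, contained in the ball of radius $1/10$ about the center of the unit cube;
- $m$ *slots*, each assigned to a site;
- a random vector $(\sigma_1,\dots,\sigma_m)$ with mean zero and $|\sigma_i|\le6$;
- one of the directions, denoted $u$.

A *copy* is a set of $m$ units, one for each slot, lying in the appropriate sites of a scaled and translated unit cube. We call that cube its *box*. The *profile* of a copy is

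$$\Gamma(j)=\sum_{i=1}^m\mathbb E(\sigma_i\sigma_{\nu_j(i)})\quad(j<m),\qquad\Gamma(j)=0\quad(j\ge m).$$

Here neighbors are computed within the copy, and the expectation is over $\sigma$ with positions fixed. Write $F(k)=\sum_{j\le k}\Gamma(j)$.

**Lemma 2.** *Take at most $(\log N)^2$ templates, chosen in advance, each with $m\le3K$ and $J\rho^{-d}\le Q$, where $Q\le N^\tau$. Give each a budget $\Theta\ge N^{1-\tau}$. Let $\Theta_{\rm tot}$ be the sum of the budgets, and suppose $Q\Theta_{\rm tot}\le cN$. With high probability, uniformly in these choices and over $\mathcal P(B)$, the following holds.*

*There is a set $S_0$ omitting at most $CQ\Theta_{\rm tot}$ units, and there are $\lceil\Theta/m\rceil$ copies of each template, disjoint from one another and from $S_0$. For each template, list its units copy by copy. Let $S$ be the union of $S_0$ and any initial segment of each list. Then, for all $g$ and $1\le j\le K$,*

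$$D_g(j)-D_g(j-1)=a_g+\sum_{\text{complete copies in }S}u_g^2\,\Gamma(j)+O(N^{1-\tau}).\tag{1}$$

*Here $D_g(0)=0$, and $a_g\in[0,Nv+N^{1-\tau}]$ depends on neither $j$ nor the segments. If there are no templates, $S_0$ is the full sample and $a_g=N\operatorname{Var}e_g(X)+O(N^{1-\tau})$.*

**Proof.** Put $h=N^{-\gamma/(d+1)}=N^{-4\tau}$. Then $K\le Kh^{-d}\le Nh$. By Chernoff's bound on a grid, with high probability every ball of radius $4h$ contains at most $CNh^d$ units.

*Boxes.* For each template, reserve $2\lceil\Theta/m\rceil$ dyadic boxes with volume between $\zeta_1Qm/N$ and $2^d\zeta_1Qm/N$. These volumes are $O(N^{\tau-\gamma})$, so the diameters are at most $h$. Placing the boxes in decreasing order of size packs them into a dyadic cube $\mathcal R\subset[0,1]^d$ whose volume is at most $2^d$ times their total volume.

Let $S_0$ be the set of units outside $\mathcal R$. With high probability it omits at most $CQ\Theta_{\rm tot}\le N/2$ units. If there are no templates, take $\mathcal R$ empty.

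Independently declare a unit in $\mathcal R$ with data $(x,g)$ *eligible* with probability $1/\{B^2f(x)e_g(x)\}$. Eligible units of each group then have constant intensity $N/B^2$ on $\mathcal R$. Call a box *usable* if each of its sites contains at least $m$ eligible units of every group.

For large $\zeta_1$, each of these $GJ$ binomial counts has mean at least $16GJm$. By Chebyshev's inequality, each is below $m$ with probability at most $1/(4GJ)$. A box is therefore usable with probability at least $3/4$.

Increasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Another use of Chebyshev's inequality shows that fewer than half of a template's boxes are usable with probability at most $2m/\Theta\le6N^{\tau-\gamma}$. Thus, with high probability, we can take the first $\lceil\Theta/m\rceil$ usable boxes for every template.

*Filling the slots.* Let $q$ be the average of the vectors $e(X_i)$ over $S_0$. In each chosen box, draw an independent $\sigma$. Given $\sigma$, draw a group for each slot $i$ independently from the probability vector $q+\sigma_iu$. Fill the slot with the lowest-indexed unused eligible unit of that group in its site.

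Condition on the indices and positions of the units of $S_0$, and on which indices are eligible for each site and group. Eligible positions are then independent and uniform on their sites. Consequently, the positions filling the slots have the same law whatever groups were drawn.

We may therefore condition on the slot positions as well, without changing the law of the group labels. Call each copy and each single unit of $S_0$ a *block*. Under this conditioning, labels in different blocks are independent. Unit $i$ has label probabilities $q(i)=e(X_i)$ if $i\in S_0$, and $q(i)=q$ otherwise.

*Means.* Fix the segments, $g$, and $j$, and let $Y=\sum_{i\in S}\mathbb I(Z_i=Z_{\nu_j(i)}=g)$. Each unit of a copy is closer to the other units of that copy than to anything outside its box. Two distinct units in one copy both have label $g$ with probability $q_g^2+u_g^2\mathbb E(\sigma_i\sigma_{i'})$. Hence

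$$\mathbb EY=\sum_{i\in S}q_g(i)q_g(\nu_j(i))+\sum_{\text{complete copies}}u_g^2\Gamma(j)+O(K\log^2N),$$

where the error accounts for at most one incomplete copy per template.

Partition the unit cube into at most $Ch^{-d}$ cells of diameter at most $h$. A unit whose $K$th neighbor is farther than $h$ lies in a cell with at most $K$ units of $S$. There are at most $CKh^{-d}\le CNh$ such units. At most $CNh$ units lie within $h$ of the boundary of $\mathcal R$. Every other unit has $|q_g(\nu_j(i))-q_g(i)|\le Bh$. The first sum is therefore

$$\sum_{i\in S}q_g(i)^2+O(Nh)=nq_g^2+a_g+O(Nh),\qquad a_g=\sum_{i\in S_0}\{e_g(X_i)-q_g\}^2.$$

Also $\mathbb En_g=nq_g$. Since $a_g\le\sum_{i\le N}\{e_g(X_i)-\mathbb Ee_g(X)\}^2$, the upper bound on $a_g$ follows from Chebyshev's inequality. So does the formula for $a_g$ when there are no templates.

*Concentration.* Changing the labels in block $b$ changes $Y$ by at most

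$$c_b=|b\cap S|+\#\{i\in S:\nu_j(i)\in b\}.$$

We have $\sum_bc_b\le2N$. Lemma 1(i) gives $c_b\le C(K+Nh^d)\le CNh$. The bounded differences inequality (McDiarmid, 1989) yields

$$\mathbb P(|Y-\mathbb EY|>N^{1-\tau})\le2\exp\left(-\frac{2N^{2-2\tau}}{\sum_bc_b^2}\right)\le2e^{-cN^{2\tau}}.$$

The same bound holds for $n_g$. There are at most $GK(N+1)^{(\log N)^2}$ choices of $g$, $j$, and the segments, so a union bound covers them all. Finally, $D_g(j)-D_g(j-1)=Y-n_g(n_g-1)/(n-1)$, which gives (1). ∎

In what follows, write $\Theta_*=Nv+N^{1-\tau}$.

#### Part (a)

The hypothesis implies $L=O(\log N)$. Let $\mathcal K=\{k_1<\dots<k_L\}$ and $k_{L+1}=\infty$. At level $l$, put

$$b=\min\left\{k_{l+1}-k_l,\left\lfloor\frac{k_l+1}2\right\rfloor\right\},\qquad m=k_l+b+1,\qquad r=\lfloor m/3\rfloor.$$

Then $1\le b\le r\le m-b-r$, $r\ge m/5$, and $3\le m\le3K$.

*The templates.* Take three sites of radius $1/10$ centered at the points $0,1,3$ of a line, and rescale them by a fixed factor to fit the template. Give them $b$, $m-b-r$, and $r$ slots. For $x\in\{2,-1\}$, let $w_i$ take the respective values

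$$x,\qquad-\frac{r+bx}{m-b-r},\qquad1.$$

Thus $\sum_iw_i=0$ and $|w_i|\le3$. With independent fair signs $\xi,\xi'$, set

$$\sigma_i=\xi w_i+\xi'\beta,\qquad\beta^2=\frac{\sum_iw_i^2}{m(m-1)}.$$

Then $|\sigma_i|\le6$ and $\sum_{i\ne i'}\mathbb E(\sigma_i\sigma_{i'})=0$. Hence

$$F(k)=0\quad\text{for all }k\ge k_l+b.\tag{2}$$

For a unit in either of the first two sites, the $b$ farthest members of its copy lie in the third site. For a unit in the third site, they are exactly the units of the first. Therefore

$$\sum_{j=k_l+1}^{k_l+b}\Gamma(j)=rb(x-1)+\frac b{m-1}\sum_iw_i^2.\tag{3}$$

For $x=2$, this is at least $rb$. For $x=-1$, we have $\sum_iw_i^2\le b+(r-b)+r=2r\le m-1$, so (3) is at most $-2rb+b\le-rb$.

Define $I_l=\{k_l+1,\dots,k_{l+1}\}$ if $b=k_{l+1}-k_l$, and $I_l=\{1,\dots,k_l\}$ otherwise. In the latter case $b\ge k_l/2$. By (2) and (3), the average of $\Gamma$ over $I_l$ for a level-$l'$ copy with $m$ units has the following properties:

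- It is zero if $l'<l$.
- It has absolute value at least $m/10$ if $l'=l$, with a sign that we choose through $x$.
- It has absolute value at most $36m$ if $l'>l$.

*Tuning the statistics.* Use one template for each level, direction, and sign, with budgets $\Theta_l=\lceil\zeta_2^{L-l+1}\Theta_*\rceil$ for a large constant $\zeta_2$. Here $Q$ is constant and $\Theta_{\rm tot}\le C\zeta_2^L\Theta_*$. If the constant in $\Lambda$ is large enough, Lemma 2 applies and $S_0$ omits at most $\Lambda\Theta_*$ units.

Let $\mathbf t=(t_{lg})$ be an integer vector with $|t_{lg}|\le\Theta_l$. Form $S(\mathbf t)$ by adding to $S_0$, for each $(l,g)$, the first $|t_{lg}|$ units of the list with level $l$, direction $u^{(g)}$, and the sign of $t_{lg}$. Let $y_l(\mathbf t)\in\mathbb R^G$ be the average of $D(j)-D(j-1)$ over $j\in I_l$ for this subsample.

The matrix $\mathbf W$ with entries

$$\mathbf W_{gg'}=(u_g^{(g')})^2=\frac{(1-2/G)\mathbb I(g=g')+G^{-2}}{36B^2}$$

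is invertible because $G\ge3$. In (1), a copy with direction $u^{(g)}$ affects only coordinate $g$ of $\mathbf W^{-1}y_l$. On the face $t_{lg}=\pm\Theta_l$, the three properties above therefore give

$$\pm(\mathbf W^{-1}y_l)_g\ge\frac{\Theta_l-3K}{10}-C\Big(\Theta_*+\sum_{l'>l}\Theta_{l'}\Big)>0,$$

provided $\zeta_2$ is large enough.

Extend each $D(k_l)$, and hence each $y_l$, to real $\mathbf t$ by multilinear interpolation on unit lattice cells. The signs on the faces are preserved. The Poincaré–Miranda theorem (Miranda, 1940) states that a continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if its $i$th coordinate is nonpositive on the lower $i$th face and nonnegative on the upper one, for every $i$. Hence all the $y_l$ vanish at some real point.

At that point, each $l$ satisfies either $D(k_l)=0$ or $D(k_l)=D(k_{l+1})$, and the first alternative holds for $l=L$. So all the interpolated vectors $D(k_l)$ vanish.

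Take a vertex $\mathbf t$ of a lattice cell containing this point. The subsamples at any two vertices of the cell differ by at most $GL$ additions or deletions. By Lemma 1(ii), $S(\mathbf t)$ has $|D_g(k_l)|\le CLk_l$ for all $g,l$. It omits at most $N/(4B)$ units, so with high probability each group retains at least $N/(4B)$. Lemma 1(iii) now gives

$$T(k_l)\le CL^2k_l/N\le N^{-\gamma/2}.\qquad∎$$

#### Part (b)

Put

$$H=\lceil\omega_N\rceil,\qquad M=2^H,\qquad\kappa=\frac{3\log H}H,\qquad\eta=\frac1{100M}.$$

A number $\beta\in(0,1)$ will be chosen below. All templates in this part use the direction $u^{(1)}$, whose coordinates are nonzero.

*The arc template.* Choose a plane in $\mathbb R^d$ and center one site at its origin. For each $\mu=1,\dots,M$, center an inner site at radius $1$ and an outer site at radius $1+\eta$, both at angle $\mu/(4M)$. We call these two sites pair $\mu$. All sites are $d$-dimensional balls of radius $\eta/10$. After rescaling by a fixed factor, $J\rho^{-d}\le CM^{d+1}$.

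Let $a$ be a multiple of $M$ and $\xi$ a fair sign. The central site has $a$ slots with $\sigma_i=\beta\xi$. Each inner site has $a/M$ slots with $\sigma_i=-\xi$, and each outer site has $a/M$ slots with $\sigma_i=\xi$. Thus $m=3a$. We claim that every copy satisfies

$$F(k)\le\beta^2a\min(k,a)+2a\min(k,2a/M)-\frac{\beta a^2}3\,\mathbb I\left(\frac{4a}3\le k+1\le\frac{8a}3\right).\tag{4}$$

A central unit sees first the other central units, then all inner units, and then all outer units. Its central neighbors contribute at most $\beta^2\min(k,a)$. Its remaining neighbors contribute $-\beta$ times the excess of inner over outer neighbors. That excess is always nonnegative, and it is at least $a/3$ in the range indicated in (4). This gives the first and last terms.

An arc unit sees all other arc units before any central unit. Every arc unit therefore has the same number of central neighbors. These contributions cancel, because $\sigma$ sums to zero on the arc.

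The distance between a unit of pair $\mu$ and a unit of pair $\mu'$ is within $4\eta$ of $2\sin\{|\mu-\mu'|/(8M)\}$. Successive values of this expression differ by more than $1/(5M)>8\eta$. An arc unit thus sees the pairs in order of $|\mu-\mu'|$, and its neighborhood, including itself, splits at most two pairs. Since $\sigma$ sums to zero on each pair, its arc neighbors contribute at most $2a/M$. They also contribute at most $k$. Summing over the $2a$ arc units proves (4).

*Combining scales.* Let $a_s=2^sM$ for $s=0,\dots,s_*$, where $s_*$ is the largest index with $a_s\le K$. Put

$$W=\zeta_4\Theta_*/\beta,\qquad W_s=We^{\kappa(s_*-s)},$$

where $\zeta_4\ge1$. Give the arc template with $a=a_s$ the budget $3W_s$. Its number of copies lies between $W_s/a_s$ and $2W_s/a_s$.

For $2M\le k\le K$, choose $s_0$ with $4a_{s_0}/3\le k+1<8a_{s_0}/3$. Then $3k/8\le a_{s_0}\le k$ and $0\le s_0\le s_*$. By (4),

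$$\begin{aligned}\sum_{\text{arc copies}}\frac{F(k)}k&\le\sum_s2W_s\left\{\beta^2\min(1,2^{s-s_0})+2\min(1,2^{s-s_0-H+1})\right\}-\frac{\beta W_{s_0}}8\\&\le W_{s_0}\left\{\frac{\zeta_3(\beta^2+e^{-\kappa H})}\kappa-\frac\beta8\right\}.\end{aligned}$$

The second line uses $\sum_{j\in\mathbb Z}e^{-\kappa j}\min(1,2^j)\le C/\kappa$ for $\kappa\le1/2$, and $\zeta_3\ge1$ is an absolute constant.

Choose $\beta=\kappa/(32\zeta_3)$. For large $N$, we have $e^{-\kappa H}=H^{-3}\le\beta^2$. The last display is then at most $-\beta W/16$.

For $k<2M$, (4) bounds the same sum by $6\sum_sW_s$. To offset it, add a template with one site, two slots, and $\sigma=(\xi,-\xi)$. It has $F(k)=-2$ for every $k\ge1$. Give it the budget $14M\sum_sW_s$. Its copies contribute at most $-7\sum_sW_s$ to $\sum F(k)/k$ when $k<2M$, and a negative amount for all other $k$. Consequently,

$$\sum_{\text{all copies}}\frac{F(k)}k\le-\frac{\beta W}{16}=-\frac{\zeta_4\Theta_*}{16}\qquad(1\le k\le K).$$

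We have used $O(\log N)$ templates, with $Q=CM^{d+1}=N^{o(1)}$. Moreover,

$$Q\Theta_{\rm tot}\le CM^{d+2}\kappa^{-2}e^{\kappa\log_2N}\Theta_*\le e^{C\omega_N}\Theta_*,$$

because $H$ and $\kappa\log N$ are both $O(\omega_N)$. Lemma 2 therefore applies if the constant in $\Lambda$ is large enough.

Let $S$ contain $S_0$ and all the copies. Averaging (1) over $j\le k$ gives $D_g(k)/k\le C\Theta_*-c\zeta_4\Theta_*$, which is negative for large $\zeta_4$. As in part (a), each group retains at least $N/(4B)$ units. Lemma 1(iii) then shows that $U_g(k)$ is defined, and so $U_g(k)\le0$. ∎

#### Part (c)

By Lemma 2 with no templates, the full sample has

$$\max_gD_g(k)\ge k(Nv/G-CN^{1-\tau})\qquad(k\le K).$$

Since $v\le1$, we may assume that the subsample retains at least $N/2$ units. If it is admissible and passes at $k$, Lemma 1(iii) gives $D_g(k)\le Ck\sqrt N$ for all $g$. Each deletion changes $D_g(k)$ by at most $Ck$, and the claim follows. ∎

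### A.3 Proof of Theorem 2

We first bound the size of any nearly balanced subsample. We then construct a passing subsample that exceeds this bound.

For probability vectors $\pi$ with all $\pi_g\ge\lambda$, define

$$V(\pi)=\int f(x)\min_g\frac{e_g(x)}{\pi_g}\,dx.$$

By compactness, the maximum $V^*$ is attained at some $\pi^*$. The minimum in the integrand lies in $[1/B,1]$ and equals one only where $e(x)=\pi$. Since the population is confounded, $1/B\le V^*<1$.

*Nearly balanced subsamples cannot be much larger than $V^*N$.* Put $\epsilon_N=N^{-1/(d+3)}$. With high probability, for every $g$, every $t\in(0,1]$, and every $(1/t)$-Lipschitz function $\psi:[0,1]^d\to[0,1]$,

$$\left|\frac1N\sum_{i\le N:Z_i=g}\psi(X_i)-\int\psi fe_g\right|\le\frac{C\epsilon_N}t.\tag{5}$$

To see this, approximate $\psi$ by a constant on each cell of a grid of side about $N^{-1/(d+2)}$. By Cauchy–Schwarz, the absolute errors of the empirical cell probabilities have expected sum $O(N^{-1/(d+2)})$. Markov's inequality gives (5).

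Let $S$ be admissible, put $\pi_g=n_g/n$, and define

$$\psi_g(x)=\frac{\exp\{-e_g(x)/(t\pi_g)\}}{\sum_{g'}\exp\{-e_{g'}(x)/(t\pi_{g'})\}}.$$

These functions are nonnegative, sum to one, and are $(C/t)$-Lipschitz. Since the entropy of $(\psi_g(x))_g$ is at most $\log G$,

$$\sum_g\psi_g\frac{e_g}{\pi_g}\le\min_g\frac{e_g}{\pi_g}+t\log G.$$

The mean of $\psi_g$ over $S$ exceeds its mean over group $g$ of $S$ by at most $C\Delta(S)/t$. Enlarging each group sum to the full sample and applying (5), we obtain

$$\begin{aligned}\frac nN=\frac1N\sum_g\sum_{i\in S}\psi_g(X_i)&\le\sum_g\frac1{N\pi_g}\sum_{i\le N:Z_i=g}\psi_g(X_i)+\frac{C\Delta(S)}t\\&\le V^*+t\log G+\frac{C\{\Delta(S)+\epsilon_N\}}t.\end{aligned}$$

Take $t=\sqrt{\Delta(S)+\epsilon_N}$ if this is at most one; otherwise the next bound is trivial. Simultaneously for all admissible $S$,

$$\frac{|S|}N\le V^*+C\sqrt{\Delta(S)+\epsilon_N}.\tag{6}$$

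*A larger subsample passes.* Let $\mu(x)=\min_ge_g(x)/\pi_g^*$ and $\delta\in(0,1)$. Independently retain each unit with data $(x,g)$ with probability

$$\delta+(1-\delta)\frac{\pi_g^*\mu(x)}{e_g(x)}.$$

The overall retention probability is $V_\delta=V^*+\delta(1-V^*)$. Given their number $N'$, the retained units are an independent sample with density and propensity scores

$$f'=\frac{f\{\delta+(1-\delta)\mu\}}{V_\delta},\qquad e_g'=\pi_g^*+\frac{\delta(e_g-\pi_g^*)}{\delta+(1-\delta)\mu}.$$

The function $\mu$ is Lipschitz and at least $1/B$, and $e_g'$ is a convex combination of $e_g$ and $\pi_g^*$. This population therefore belongs to $\mathcal P(B')$ for some $B'$ independent of $\delta$. Its confounding is $v'\le C\delta^2$. Its group probabilities are

$$\frac{\delta\,\mathbb Ee_g(X)+(1-\delta)\pi_g^*V^*}{V_\delta}\ge\lambda+\delta(1/B-\lambda).$$

With high probability, $N'\ge NV_\delta-N^{2/3}$, and each group count is within $N^{2/3}$ of its mean given $N'$. In particular $K\le(N')^{1-\gamma/2}$.

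Apply Theorem 1(a) or 1(b) to the retained sample, with parameters $B'$ and $\gamma/2$. Let $\tau$ and $\Lambda$ be the corresponding quantities, using $\omega_N\ge\omega_{N'}$ in case (b). Choose $\delta=\zeta_5/\Lambda$ for a small constant $\zeta_5$. For large $N$ we have $\delta^2\ge N^{-\tau}$. This is automatic in case (b), and in case (a) it follows from $L\le c\log N$ with $c$ small.

The fraction deleted by Theorem 1 is then at most $C\Lambda\delta^2=C\zeta_5\delta$. Choose $\zeta_5$ so that this is at most

$$\min\left\{\frac1{4B'},\ \frac{\delta(1-V^*)}4,\ \frac{\delta(1/B-\lambda)}2\right\}.$$

The first bound verifies the hypothesis of Theorem 1. Since $N^{-1/3}=o(\delta)$, the other two show that the resulting passing subsample is admissible and has at least

$$N\{V^*+\delta(1-V^*)/2\}$$

units. Hence $\hat S$ exists and is at least this large, and in particular $|\hat S|\ge N/B$.

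By (6), $\Delta(\hat S)\ge c\delta^2-\epsilon_N$. Because $\tau<1/(d+3)$, we have $\epsilon_N=o(\delta^2)$. Thus $\Delta(\hat S)\ge c\Lambda^{-2}$, which proves both parts. ∎

### A.4 Proof of Theorem 3

We use an energy increment argument in the spirit of Szemerédi (1978). A subsample with imbalance at a coarse scale can pass the test only by having a larger imbalance at a finer scale. This cannot continue for long, because the total is bounded.

Let $R=2^L$, and let $h_0$ be the largest power of two not exceeding $N^{-\gamma/d}$. For $l=1,\dots,L$, put

$$h_l=h_0R^{-2l},\qquad k_l=\lfloor N(Rh_l)^d\rfloor.$$

For $L\le c\sqrt{\log N}$ we have $Nh_L^d\ge N^{(1-\gamma)/2}$, and the $k_l$ are distinct and lie in $[R,K]$. By Chernoff's bound, with high probability every dyadic cube of side at least $h_L$ contains at most $2BN$ times its volume in units. The rest of the argument is deterministic on this event.

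Fix $S$ as in the theorem and put $\pi_g=n_g/n$. Define the bounded vectors

$$z_i=\left(\frac{\mathbb I(Z_i=g)-\pi_g}{\sqrt{\pi_g}}\right)_{g\le G}.$$

For vector-valued functions on $S$, use the inner product $\langle x,y\rangle=n^{-1}\sum_ix_i^\top y_i$. Let $P_l$ be the orthogonal projection that averages over the units of $S$ in each dyadic cube of side $h_l$. The energies $E_l=\|P_lz\|^2$ are nondecreasing and at most $\|z\|^2=G-1$.

Fix $l\ge1$ and write $k=k_l$. Let $A$ be the operator that averages over the $k$ nearest neighbors. Jensen's inequality and Lemma 1(i) give $\|A\|^2\le\zeta_0$. Since $z_i^\top z_{i'}=\mathbb I(Z_i=Z_{i'})/\pi_{Z_i}-1$,

$$\langle z,Az\rangle=\frac1{nk}\sum_g\frac{D_g(k)}{\pi_g}-\frac{G-1}{n-1}\le\frac C{\sqrt n}\le CR^{-1/2}.\tag{7}$$

Here we used that $S$ passes at $k$, together with Lemma 1(iii).

Let $r_i$ be the distance from unit $i$ to its $k$th neighbor, and put $\ell=h_lR^{1+1/(2d)}$. Call $i$ *regular* if $r_i\le\ell$. The cell argument in Lemma 2 shows that at most $Ck\ell^{-d}\le CNR^{-1/2}$ units are irregular.

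*The operator nearly preserves coarse functions.* Let $x=P_{l-1}z$. If $i$ is regular and farther than $\ell$ from the boundary of its cube of side $h_{l-1}$, then $(Ax)_i=x_i$. At most $CN\ell/h_{l-1}\le CNR^{-1/2}$ units lie within $\ell$ of these boundaries. All the functions involved are bounded and $n\ge N/B$, so

$$\langle P_lz,Ax\rangle\ge\langle P_lz,x\rangle-CR^{-1/2}=E_{l-1}-CR^{-1/2}.\tag{8}$$

*The operator nearly ignores fine detail.* For regular $i$, consider the shell

$$\{y:\ \big||y-X_i|-r_i\big|\le2\sqrt d\,h_l\}.$$

It meets at most $C(\ell/h_l)^{d-1}$ cubes of side $h_l$. It therefore contains at most $CN\ell^{d-1}h_l\le CkR^{-1/2}$ units.

The closed ball of radius $r_i$ about $X_i$ contains exactly $i$ and its $k$ neighbors among the units of $S$. Every cube of side $h_l$ cut by its boundary lies in the shell, and $z-P_lz$ sums to zero on each cube. Since $1/k\le1/R$,

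$$|(A(z-P_lz))_i|\le CR^{-1/2}.$$

If $i'$ lies in the same cube as $i$, then $|r_i-r_{i'}|\le|X_i-X_{i'}|\le\sqrt d\,h_l$. Their two balls thus differ only within the shell. Averaging over $i'$ gives

$$|((\mathbf I-P_l)AP_lz)_i|\le CR^{-1/2}.$$

Now

$$\langle z,Az\rangle-\langle P_lz,AP_lz\rangle=\langle z,A(z-P_lz)\rangle+\langle z,(\mathbf I-P_l)AP_lz\rangle.$$

Regular and irregular units each contribute $O(R^{-1/2})$ in total to the right side. With (7), this yields

$$\langle P_lz,AP_lz\rangle\le CR^{-1/2}.\tag{9}$$

*The increment.* We have $\|P_lz-x\|^2=E_l-E_{l-1}$, so

$$|\langle P_lz,A(P_lz-x)\rangle|\le\sqrt{\zeta_0E_l(E_l-E_{l-1})}\le\sqrt{\zeta_0(E_l^2-E_{l-1}^2)}.$$

Combining this with (8) and (9) gives

$$E_{l-1}\le\zeta_6R^{-1/2}+\sqrt{\zeta_0(E_l^2-E_{l-1}^2)}.$$

If $E_0\ge2\zeta_6R^{-1/2}$, it follows that $E_l^2\ge\{1+1/(4\zeta_0)\}E_{l-1}^2$ for every $l$. Since $E_L\le G-1$, in all cases

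$$E_0\le\max\left\{2\zeta_62^{-L/2},\ (G-1)\left(1+\frac1{4\zeta_0}\right)^{-L/2}\right\}\le Ce^{-cL}.$$

Finally, let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Its mean in group $g$ minus its mean over $S$ is $\pi_g^{-1/2}\langle z^{(g)},\varphi\rangle$, where $z^{(g)}$ is coordinate $g$ of $z$. Since $|\varphi|\le\sqrt d$ and $|\varphi-P_0\varphi|\le\sqrt d\,h_0$, this difference is at most $C(\sqrt{E_0}+h_0)$ in absolute value. Hence $\Delta(S)\le Ce^{-cL}$. ∎

### A.5 Proof of Proposition 1

The difference in means is $0.09\times2/3=0.06$. Also

$$\operatorname{Var}X=0.09\times\tfrac73+\tfrac{0.91}{300}-0.0895^2<0.206,$$

so the standardized difference exceeds $0.13$.

Keep all treatment labels, but replace each covariate in $[1,2]$ by a fresh uniform draw from $[1,2]$. In the new sample, treatment is uniform and independent of the covariate, so it is a randomized experiment.

Let $m$ be the number of units in $[1,2]$. With high probability, $m\le k<N-m$ for all $k$ in the stated range. Units in $[-0.1,0]$ then have all their $k$ neighbors in that interval. The neighbors of a unit in $[1,2]$ are the other $m-1$ units there and the $k-m+1$ rightmost units in $[-0.1,0]$.

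Neither description depends on the positions within $[1,2]$. The two samples therefore have the same labeled kNN graph, which determines $D(k)$ and $\Sigma(k)$. ∎
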